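# WHAT COMPLETE CASES IDENTIFY IN PROXIMAL CAUSAL INFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the outcome proxy is missing at random, the complete cases give a distorted bridge equation and a distorted population average. Existing corrections repair both by using the incomplete records. We ask whether those records are needed. For the bridge they are not, provided that the proxy is rich enough and is linked to the outcome beyond the confounder. This holds even when missingness is an arbitrary unknown function of the treatment, treatment proxy, covariates and outcome. For the average, the population law of the treatment, treatment proxy and covariates suffices, and without it we obtain the sharp identified set. We give a nonparametric identifying equation that allows continuous variables and an unrestricted confounder. For categorical data we find the exact number of proxy levels at which identification becomes generic, and we construct a root-$n$ estimator. With binary treatment and outcome, $k\ge3$ latent classes and a treatment proxy with more than $k$ levels, the outcome proxy needs $k+1$ levels. This is one more than it needs when nothing is missing.

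## 1 INTRODUCTION

Proximal causal inference removes unmeasured confounding with a treatment proxy $Z$ and an outcome proxy $W$. One solves a conditional moment equation for a bridge function and then averages the bridge over the population (Miao et al., 2018; Tchetgen Tchetgen et al., 2020). ProxMAR (Anonymous, 2027) lets $W$ be missing with a probability that depends on all other recorded variables, including the outcome. Its authors point out that complete-case analysis then fails at both steps, and they correct each step by imputation or weighting. Every one of their corrections uses the outcomes of the people whose proxy is missing.

Those outcomes may be unavailable. A biobank may release only its assayed participants, or the outcome may be recorded at the same visit as the proxy. The problem then becomes one of outcome-dependent selection, which a causal graph alone does not resolve (Bareinboim et al., 2014). Shadow-variable methods use a variable that is excluded from the selection mechanism and whose population law is known or observed (Tang et al., 2003; D'Haultfœuille, 2010; Chen et al., 2023; Zuo et al., 2026). Here the only excluded variable is $W$, and it is missing too. Qiu et al. (2026) work with assumed classes for the propensity, the outcome law and the selection rule. The closest proximal result is that of Li et al. (2022). They allow selection to depend on the confounder, but they identify an odds ratio that is assumed homogeneous, and they exclude $Z$ and any treatment–outcome interaction from the selection mechanism.

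Our approach rests on one observation. The law of $W$ given the confounder is the same under every treatment, and outcome-dependent selection usually destroys this property. We therefore look for the weights that restore it. The idea of undoing selection by restoring an independence is due to earlier work, notably Chatterjee & Carroll (2005) and Evans & Didelez (2015), where the independence relates observed variables. Ours holds only given an unobserved variable, so the observed variables need satisfy no conditional independence.

We obtain three results. First, under the two assumptions of ProxMAR, the correct weights solve a linear equation that involves only complete cases. When its solution is unique, the complete cases identify the bridge and the conditional causal means. Second, for categorical data we prove a necessary and sufficient inequality for generic, globally unique identification, and we settle the case of equality. Third, we give an asymptotically normal estimator throughout the identified range. We assume no model for selection, no effect homogeneity and no known outcome prevalence.

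## 2 PROBLEM FORMULATION

### 2.1 Causal target and bridge

Let $A$ be the treatment, $Y$ the outcome, $X$ the covariates and $U$ the unmeasured confounder. Put $L=(A,Z,X)$ and $L^+=(L,Y)$, and let $\delta$ indicate that $W$ is observed. The treatment is finite-valued or continuous. In the continuous case we adopt the pointwise conventions of Anonymous (2027, Appendix A.1), and conclusions hold for almost every treatment value. The following two assumptions are theirs.

**Assumption 1** (Proximal model).

(i) $Y=Y(A)$, $\mathbb E|Y(a)|<\infty$, $Y(a)\perp\!\!\!\perp A\mid(U,X)$, and $A$ has a positive density or mass function given $(U,X)$.

(ii) $W\perp\!\!\!\perp(A,Z)\mid(U,X)$ and $Y\perp\!\!\!\perp Z\mid(A,U,X)$.

(iii) Some bridge $h_0$ satisfies $\mathbb E\{Y-h_0(W,A,X)\mid L\}=0$. Both $Y$ and $h_0$ are square integrable given $(A,X)$, and $\mathbb E|h_0(W,a,X)|<\infty$.

(iv) Given $(A,X)=(a,x)$, a square-integrable $v(U)$ with $\mathbb E\{v(U)\mid Z,A=a,X=x\}=0$ vanishes almost surely.

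**Assumption 2** (Missing at random). $W\perp\!\!\!\perp\delta\mid L^+$, and $e(L^+)=\Pr(\delta=1\mid L^+)$ is bounded away from zero.

Every bridge satisfies $\mathbb E\{h_0(W,a,X)\mid U,X\}=\mathbb E\{Y(a)\mid U,X\}$ (Miao et al., 2018; Anonymous, 2027, Appendix A.4). Hence the **conditional causal mean**
$$\beta(a\mid L)=\mathbb E\{h_0(W,a,X)\mid L\}$$
does not depend on the choice of bridge. Its average is the target $\beta(a)=\mathbb E\{Y(a)\}$.

### 2.2 Complete-case data

A *population* is a law satisfying Assumptions 1 and 2, with any space for $U$. Write $P_c$ for the law of $(W,L^+)$ given $\delta=1$, $\mathbb E_c$ for its expectation, and $P_L$ for the population law of $L$. A quantity is *identified from* $P_c$, or from $(P_c,P_L)$, if all populations sharing these laws agree on it.

Populations with the same $P_c$ have the same law of $W$ given $L^+$. Conversely, suppose that $P'$ satisfies Assumption 1, has the same law of $W$ given $L^+$ as $P$, and that $dP_{L^+}/dP'_{L^+}$ is bounded above and away from zero. Then $P'$ produces the same complete cases under the observation probability
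$$e'\ \propto\ e\,\frac{dP_{L^+}}{dP'_{L^+}}.\tag{1}$$
The question is therefore whether the imputation law, of $W$ given $L^+$, determines the outcome law, of $Y$ given $L$.

## 3 NONPARAMETRIC RECOVERY FROM COMPLETE CASES

### 3.1 Recovering the bridge

Call a bounded function $f(w,a,x)$ a **silent feature** if its conditional-mean imputation vanishes:
$$\mathbb E_c\{f(W,A,X)\mid L^+\}=0.$$
This is a property of $P_c$. A feature that is silent under one treatment may be associated with the outcome under another. Its population mean there must still be zero, so any departure from zero is caused by selection. This suggests the following equations for a weight $\omega(L^+)$:
$$\mathbb E_c(\omega\mid L)=1,\qquad \mathbb E_c\{\omega\,f(W,b,X)\mid L\}=0\quad\text{for each silent }f\text{ and almost every }b.\tag{2}$$

**Theorem 1.** *Under Assumptions 1 and 2, the weight $\omega_0=\Pr(\delta=1\mid L)/e(L^+)$ solves equation 2. If equation 2 has no other bounded solution, then $P_c$ identifies the law of $(W,Y)$ given $L$, the set of bridges, and $\beta(a\mid L)$. In that case $(P_c,P_L)$ identifies $\beta(a)$.*

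The uniqueness condition involves only $P_c$, and competing populations need no further structure. Section 5 verifies the condition in two standard models.

For a binary outcome, equation 2 has a closed form. Let $m_y(L)=\mathbb E_c\{f(W,b,X)\mid L,Y=y\}$ for a silent $f$. Wherever $m_0\ne m_1$,
$$\Pr(Y=1\mid L)=\frac{m_0(L)}{m_0(L)-m_1(L)}.\tag{3}$$
Thus two complete-case regressions give the absolute risk.

### 3.2 What cannot be recovered

The averaging step cannot be repaired in the same way.

**Proposition 1** (Sharp identified set). *Let $A$ be finite-valued, and suppose that $P_c$ identifies $\beta(a\mid L)$. The values of $\beta(a)$ compatible with $P_c$ form the open interval between the essential infimum and supremum of $\beta(a\mid L)$, or a single point if these coincide. The same holds for treatment contrasts.*

In particular, a contrast that does not vary with $L$ is identified from the complete cases alone. The next result shows that the link between $W$ and $Y$, which Assumption 1 permits, is the source of the information.

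**Proposition 2** (A pure proxy is uninformative). *Let $A$ and $U$ be finite-valued, $X$ absent, and $Y$ binary with $0<\Pr(Y=1\mid A,U)<1$. Suppose that $W\perp\!\!\!\perp L^+\mid U$ and that the laws of $W$ given $U=u$ are linearly independent. Then every value of $\beta(a)$ in $(0,1)$ is compatible with $(P_c,P_L)$.*

The results of this section are proved in Appendix A.

## 4 SHARP THRESHOLD AND STATISTICAL PROPERTIES

We now determine how rich the proxy must be. Omit $X$, and let $A,Y,Z,W$ have $t,r,q,d$ levels respectively, with $t,r\ge2$ and outcome values $y_1<\dots<y_r$. For a confounder with $k$ classes, $2\le k\le\min(q,d)$, consider the laws
$$\Pr(W=\cdot,\,Y=y_j\mid A=a,Z=z)=M_{a,j}\,\pi_{a,z},\qquad \sum_jM_{a,j}=M.\tag{4}$$
Here $\pi_{a,z}$ is the law of $U$ given $(a,z)$, and $M_{a,j}$ is the $d\times k$ matrix with entries $\Pr(W=w,Y=y_j\mid A=a,U=u)$.

Let $\Theta$ be the set of these parameters with positive entries for which $M$ and each $\Pi_a=(\pi_{a,1},\dots,\pi_{a,q})$ have rank $k$. It is open in an affine space. As in Allman et al. (2009), generic statements refer to Lebesgue measure on it. Fix a positive $P_L$ and any positive $e$. Each $\theta\in\Theta$ then defines a population. We compare it with its competitors in two models.

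* **Model I (unrestricted confounder).** The truth has $k=q$, the most that completeness allows. Every population is a competitor. Set $g=1$.
* **Model II (few latent classes).** Here $k<q$. Competitors have at most $k$ classes and satisfy $(W,Y)\perp\!\!\!\perp Z\mid(A,U)$. Set $g=k$.

**Theorem 2.** *In either model, fix a treatment level $a$ and let*
$$D=(t-1)\,g\,(d-k)-t\,(r-1).$$

*(a) If $D>0$, then for almost every $\theta$, $P_c$ identifies the law of $(W,Y)$ given $L$, the bridges and $\beta(a\mid L)$. Hence $(P_c,P_L)$ identifies $\beta(a)$.*

*(b) If $D<0$, then for almost every $\theta$, the values of $\beta(a)$ compatible with $(P_c,P_L)$ contain an interval.*

*(c) If $D=0$, then $(P_c,P_L)$ fails to identify $\beta(a)$ on a nonempty open subset of $\Theta$.*

Generic identification therefore holds exactly when $D>0$. For binary treatment and outcome, the smallest number of proxy levels is as follows.

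| Setting | Levels of $W$ |
|---|---|
| Usual rank condition, no missingness | $k$ |
| Complete cases, Model I | $k+3$ |
| Complete cases, Model II with $k=2$ | $k+2$ |
| Complete cases, Model II with $k\ge3$ | $k+1$ |

Generically there is no nonzero silent feature unless $d>kr$. Theorem 2 can go below this bound because it uses a nonlinear restriction: the reweighted proxy laws of all treatment arms must lie in one $k$-dimensional space.

**Estimation.** The same restriction gives an estimator. Let $m_{a,z,j}\in\mathbb R^d$ be the complete-case law of $W$ given $(a,z,y_j)$. Define *blocks* $\ell$ and matrices $C_{\ell,j}$ as follows, with $^+$ denoting the pseudoinverse.

* In Model I, $\ell=(a,z)$ and $C_{\ell,j}=m_{a,z,j}$.
* In Model II, $\ell=a$ and $C_{\ell,j}=F_{a,j}\operatorname{diag}(F_{a,j}^+m_{a,k+1,j})$, where $F_{a,j}=(m_{a,1,j},\dots,m_{a,k,j})$.

Hats denote versions computed from empirical frequencies. For probability vectors $\kappa_\ell\in\mathbb R^r$, place the matrices $\sum_j\kappa_{\ell,j}\widehat C_{\ell,j}$ side by side to form $\widehat C(\kappa)$. Let
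$$\widehat\kappa\in\arg\min_\kappa\ \min_{\operatorname{rank}B\le k}\|\widehat C(\kappa)-B\|_F^2.\tag{5}$$
In Model I, estimate $\Pr(Y=y_j\mid a,z)$ by $\widehat\kappa_{(a,z),j}$. In Model II, normalize the numbers $\widehat\kappa_{a,j}\mathbf 1^\top\widehat C_{a,j}\widehat C_{a,1}^+\widehat m_{a,z,1}$ to sum to one over $j$.

Together with $\widehat m$ and $P_L$, this estimates the matrix $S_a=\{\Pr(w\mid a,z)\}_{w,z}$, the vector $\mu_a=\{\mathbb E(Y\mid a,z)\}_z$ and the marginal law $p_W$. Set
$$\widehat\beta(a)=\widehat\mu_a^\top[\widehat S_a]_k^+\,\widehat p_W,$$
where $[\cdot]_k$ is the best rank-$k$ approximation.

**Theorem 3.** *Suppose that $D>0$, that $P_L$ is known, and that $n$ independent complete cases are observed. For almost every $\theta$, $\sqrt n\{\widehat\beta(a)-\beta(a)\}$ converges in law to a centered normal distribution.*

Theorems 2 and 3 are proved in Appendix B.

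## 5 EXAMPLES

In both examples the parametric form describes only the truth. Identification holds against all populations, and $e$ is any function bounded away from zero. Proofs are in Appendix C.

### 5.1 A high-dimensional proxy

Take the jointly Gaussian $(U,Z,A)$ of Anonymous (2027, equation 113), and add a proxy term to the outcome:
$$W=BU+\varepsilon_W,\qquad Y=\tau(A)+\beta_U^\top U+\gamma(A)^\top W+\varepsilon_Y.$$
The errors are independent standard normal, and $\gamma$ is bounded and continuous. Adding $\gamma(a)^\top w$ to the bridge of that design gives a bridge here. Let $\bar\gamma(a)$ be the component of $\gamma(a)$ orthogonal to the columns of $B$.

**Proposition 3.** *If $\bar\gamma(a)\neq0$ for almost every $a$, and the values of $\bar\gamma$ span at least two dimensions, then equation 2 has a unique bounded solution.*

If in addition $B^\top\gamma(a)$ is constant, the contrasts of $\beta(a\mid L)$ do not depend on $L$. The complete cases alone then determine the dose-response curve up to an additive constant.

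### 5.2 A scalar proxy

Let $A$ and $Y$ be binary, $U$ finite-valued, and $Z$ any proxy satisfying Assumption 1. Let $W\mid U=u$ be normal with unit variance and distinct means, and let
$$\Pr(Y=1\mid W=w,U=u,A=a,Z)=\operatorname{expit}(\alpha_{a,u}+\gamma_aw).$$

**Proposition 4.** *If $\gamma_0\gamma_1\ne0$ and the numbers $\alpha_{a,u}/\gamma_a$ are all distinct, then equation 2 has a unique bounded solution, given by equation 3.*

No treatment–proxy interaction is required, since $\gamma_0=\gamma_1$ is allowed.

## 6 DISCUSSION

The two distortions described by ProxMAR differ in kind. A sufficiently rich proxy reveals the distortion of the bridge equation, whereas the population law of $L$ must come from outside the complete cases. When the incomplete records are available, our results give a second determination of the law of $Y$ given $L$. Comparing the two provides a falsification check of Assumptions 1 and 2.

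Some dependence of selection on $U$ is harmless for the bridge. Suppose that the observation probability is $e_1(L^+)e_2(U,L)$, with both factors bounded above and away from zero. Reweighting the population by $e_2$ preserves the law of $(W,Y)$ given $(U,L)$. If it also preserves completeness, the reweighted population has the same bridges and satisfies both assumptions, so our results apply to it.

Three limitations remain. The condition in Theorem 1 is sufficient only. We prove a rate only for categorical data. That rate is pointwise in $\theta$, and Proposition 2 indicates that precision will be poor when $W$ is nearly a pure proxy.

## A PROOFS FOR SECTION 3

Whenever we construct a law of $(U,W,L^+)$ with finite-valued treatment, we set $Y(a)=Y$ on $\{A=a\}$. Otherwise we draw $Y(a)$ afresh from the law of $Y$ given $(A=a,U,X)$. This gives $Y=Y(A)$ and $Y(a)\perp\!\!\!\perp A\mid(U,X)$.

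### A.1 Proof of Theorem 1

**Lemma A.1.** *Under Assumption 1, let $f$ be bounded with $\mathbb E\{f(W,A,X)\mid L\}=0$. Then $\mathbb E\{f(W,b,X)\mid L\}=0$ for almost every $b$.*

*Proof.* Put $v(u,b,x)=\mathbb E\{f(W,b,x)\mid U=u,X=x\}$. Assumption 1(ii) gives $\mathbb E\{v(U,A,X)\mid L\}=0$, so completeness gives $v(U,A,X)=0$ almost surely. By treatment positivity, the law of $(U,X,A)$ is equivalent to the product of $P_{U,X}$ with counting or Lebesgue measure on the treatment space. Hence $v(U,b,X)=0$ almost surely for almost every $b$. Finally, $\mathbb E\{f(W,b,X)\mid L\}=\mathbb E\{v(U,b,X)\mid L\}$. □

By Assumption 2, every integrable $\varphi(W,L^+)$ satisfies
$$\mathbb E_c(\omega_0\varphi\mid L)=\mathbb E(\varphi\mid L).\tag{6}$$
A silent feature has $\mathbb E(f\mid L^+)=0$, again by Assumption 2, and therefore $\mathbb E(f\mid L)=0$. Lemma A.1 and equation 6 show that $\omega_0$ solves equation 2.

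This argument applies to every population with complete-case law $P_c$. Under uniqueness they all have the same $\omega_0$, and by equation 6 the same law of $(W,Y)$ given $L$. Their laws of $(W,L^+)$ have mutually bounded density ratios, so null sets and integrability conditions also agree. They therefore share their bridges and $\beta(a\mid L)$. Averaging over $P_L$ gives $\beta(a)$. □

### A.2 Proof of Proposition 1

Every compatible population has $\beta(a)=\mathbb E_c\{\zeta(L)\beta(a\mid L)\}$, where $\zeta$ is the density of its $P_L$ with respect to the complete-case law of $L$. Both $\zeta$ and $1/\zeta$ are bounded.

Conversely, take any such density. Use it to define the law of $L$, and keep the true law of $(U,W,Y)$ given $L$. This preserves the proxy restrictions, positivity, the bridge and completeness. Equation 1 then reproduces $P_c$.

The resulting averages form a convex set. They approach the essential infimum and supremum when $\zeta$ concentrates near them, and they attain neither unless $\beta(a\mid L)$ is constant. The argument for contrasts is identical. □

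### A.3 Proof of Proposition 2

For $\alpha>0$, reweight the law of $(U,W,L^+)$ by $\alpha^Y/\mathbb E(\alpha^Y\mid L)$. This preserves $P_L$ and the law of $(U,W)$ given $L^+$. It multiplies the odds of $Y=1$ given $(U,L)$ by $\alpha$, so Assumption 1(ii) still holds.

The law of $U$ given $L$ is multiplied by $\mathbb E(\alpha^Y\mid A,U)/\mathbb E(\alpha^Y\mid L)$, which preserves positivity and completeness. A bridge exists because the laws of $W$ given $U$ are unchanged and linearly independent. By equation 1 the new population is compatible with $(P_c,P_L)$. Its causal mean is continuous in $\alpha$, and tends to $0$ as $\alpha\to0$ and to $1$ as $\alpha\to\infty$. □

## B PROOFS FOR SECTION 4

### B.1 A common form for both models

For the block $\ell$ containing $(a,z)$, define
$$(\Gamma_\ell,\sigma_{a,z})=\begin{cases}(\pi_{a,z},\,1)&\text{in Model I},\\ (I_k,\,\pi_{a,z})&\text{in Model II},\end{cases}\qquad N_{\ell,j}=M_{a,j}\Gamma_\ell\in\mathbb R^{d\times g}.$$
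The vector in equation 4 is $N_{\ell,j}\sigma_{a,z}$, and $\sum_jN_{\ell,j}=M\Gamma_\ell$. There are $tk/g$ blocks. The matrices $\Gamma_\ell$ of one treatment arm, placed side by side, form an invertible $k\times k$ matrix.

For fixed $M$ and $(\Pi_a)$, the matrices $N_{\ell,j}$ with $j\ge2$ therefore range over an open set. We call them the *free matrices*. By Fubini's theorem it suffices to prove each generic statement for almost all free matrices. In doing so we may assume that any $k$ of the vectors $\pi_{a,z}$ are independent and that each $M_{a,j}$ has rank $k$.

Put $s=g(d-k)$, so that $D=t(s-r+1)-s$.

### B.2 Proof of Theorem 2(a)

**Lemma B.1** (Global uniqueness). *Let $D>0$. For almost every $\theta$ the following holds. If $\lambda_\ell\in\mathbb R^r\setminus\{0\}$, and the columns of all the matrices $\sum_j\lambda_{\ell,j}N_{\ell,j}$ lie in one $k$-dimensional space $\mathcal V'$, then every $\lambda_\ell$ is a constant vector.*

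*Proof.* Fix a set of $i\ge1$ blocks, and consider solutions whose weights are nonconstant exactly on that set. The other blocks force $\nu=tk-gi$ fixed columns into $\mathcal V'$, and these span a space of dimension $\min(\nu,k)$. So $\mathcal V'$ ranges over a manifold of dimension $(k-\nu)_+(d-k)$. The nonconstant weights, taken up to scale, contribute $i(r-1)$ further dimensions.

Now fix $\mathcal V'$ and the weights, and write
$$\sum_j\lambda_{\ell,j}N_{\ell,j}=\lambda_{\ell,1}M\Gamma_\ell+\sum_{j\ge2}(\lambda_{\ell,j}-\lambda_{\ell,1})N_{\ell,j}.$$
Each of the $i$ blocks imposes $s$ independent affine equations on its own free matrices. The free matrices that admit such a solution thus lie in a semialgebraic set of codimension at least
$$i(s-r+1)-(k-\nu)_+(d-k).$$
This number is positive, because $D>0$ gives
$$i(s-r+1)>\frac{is}{t}=\Big(k-\frac\nu t\Big)(d-k)\ge(k-\nu)_+(d-k).$$
There are finitely many sets of blocks, so the exceptional set is null. □

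A competitor with the same $P_c$ has cell vectors $\lambda_{a,z,j}M_{a,j}\pi_{a,z}$ for some positive numbers $\lambda_{a,z,j}$.

*Model I.* Apply Lemma A.1 to the competitor and to features $f(w)\mathbf 1\{a=b\}$. It shows that a vector orthogonal to all the laws $\Pr'(W=\cdot\mid b,z)$ of one arm is orthogonal to those of every arm. These laws therefore span the same space in each arm, and its dimension is at most $q=k$. Lemma B.1 applies.

*Model II.* We first show that $\lambda_{a,z,j}/\lambda_{a,z,1}$ does not depend on $z$. This is the projective-depth argument of multi-view geometry (Sturm & Triggs, 1996), with outcome levels in the role of cameras.

Fix $a$. Stacked over $j$, the competitor's $q$ cell vectors span at most $k$ dimensions. Each $M_{a,j}$ is injective, so the same is true of the vectors $(\lambda_{a,z,j}\pi_{a,z})_j\in\mathbb R^{kr}$. Their first components span $\mathbb R^k$. Hence the $j$th component is a linear function of the first, and this linear map has eigenvectors $\pi_{a,z}$ with eigenvalues $\lambda_{a,z,j}/\lambda_{a,z,1}$.

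Any $k+1$ of the $\pi_{a,z}$ satisfy a linear relation that is unique up to scale and has no zero coefficient. Applying the map to this relation shows that their eigenvalues agree. Since $q>k$, all the eigenvalues equal one number $\lambda_{a,j}$. The columns of $\sum_j\lambda_{a,j}M_{a,j}$ then lie in the span of the competitor's laws of $W$ given $U$. Lemma B.1 applies again.

In both models $\lambda_{a,z,j}$ is constant in $j$, and normalization makes it one. The law of $(W,Y)$ given $L$ is therefore identified, and the remaining claims follow as in Theorem 1. □

### B.3 Local structure

Let $\mathcal V$ be the column space of $M$, and let the rows of $Q$ be an orthonormal basis of $\mathcal V^\perp$. For $T\in\mathbb R^{(d-k)\times k}$ and $x=(x_{\ell,j})$ with $x_{\ell,1}=0$, define
$$\Phi_\ell(x,T;N)=(Q-TM^+)\sum_j(1+x_{\ell,j})N_{\ell,j}.$$
The equation $\Phi=0$ says that all reweighted columns lie in the $k$-dimensional space $\mathcal V_T=\ker(Q-TM^+)$. At the true $N$ it holds at the origin, where the derivative is
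$$J(x,T)_\ell=\sum_{j\ge2}x_{\ell,j}\,QN_{\ell,j}-T\Gamma_\ell.\tag{7}$$
The dimension of the codomain of $J$ minus that of its domain is $kD/g$.

**Lemma B.2** (Maximal rank). *For almost all free matrices, $J$ is injective if $D\ge0$ and surjective if $D<0$.*

*Proof.* The minors of $J$ are polynomials in the free matrices. It is enough to give one choice of maximal rank, which need not be positive.

Let $c=(s-r+1)_+$. For each arm choose a set $I_a$ of $c$ coordinates of $\mathbb R^{(d-k)\times g}\cong\mathbb R^s$, and let $E_a$ be the subspace on which they vanish. In each block of arm $a$, choose the $r-1$ matrices $QN_{\ell,j}$ to span $E_a$.

Prescribing the $I_a$-coordinates of $T\Gamma_\ell$ in all blocks of arm $a$ is equivalent to prescribing the part of $T$ indexed by $I_a$. That part is a set of rows in Model I and a set of entries in Model II.

If $D\ge0$, then $tc\ge s$ and $\dim E_a=r-1$. Let the sets $I_a$ cover all coordinates. Then $J(x,T)=0$ forces $T=0$, and hence $x=0$.

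If $D<0$, then $tc\le s$. Take the sets $I_a$ disjoint. Any target value is reached by using $T$ for the $I_a$-coordinates and $x$ for the others. □

**Lemma B.3** (Nearby solutions are populations). *Fix $\theta\in\Theta$. Let $(\tilde N,\tilde\sigma,T)$ be close to $(N,\sigma,0)$, and suppose that the columns of every $\sum_j\tilde N_{\ell,j}$ lie in $\mathcal V_T$. Then some $\tilde\theta\in\Theta$ close to $\theta$ has cell vectors $\tilde N_{\ell,j}\tilde\sigma_{a,z}$, up to a positive factor depending on $(a,z)$. It depends smoothly on $(\tilde N,\tilde\sigma,T)$.*

*Proof.* Obtain $\tilde M$ by projecting the columns of $M$ onto $\mathcal V_T$ and rescaling them to sum to one. Let $\bar N_{a,j}$ be the $d\times k$ matrix formed by the $\tilde N_{\ell,j}$ of arm $a$. Then $\sum_j\bar N_{a,j}=\tilde M\bar G_a$ with $\bar G_a$ invertible. Set $\tilde M_{a,j}=\bar N_{a,j}\bar G_a^{-1}$, and let $\tilde\pi_{a,z}$ be the normalization of $\tilde M^+\sum_j\tilde N_{\ell,j}\tilde\sigma_{a,z}$.

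These parameters have the required cell vectors and satisfy $\sum_j\tilde M_{a,j}=\tilde M$. They equal $\theta$ at $(N,\sigma,0)$, so positivity and the rank conditions hold nearby. □

### B.4 Proof of Theorem 2(b)

Let $D<0$, and suppose that $J$ is surjective. By the implicit function theorem, every $(x,T)\in\ker J$ is the velocity of a curve in $\{\Phi=0\}$. Lemma B.3 and equation 1 turn it into a curve of populations compatible with $(P_c,P_L)$. Along this curve the cell vector at $(b,z,j)$ has derivative
$$(x_{\ell,j}-\bar x_{b,z})M_{b,j}\pi_{b,z},\qquad \bar x_{b,z}=\sum_jx_{\ell,j}\Pr(y_j\mid b,z).\tag{8}$$

The vector $h=(M^+)^\top\sum_jy_jM_{a,j}^\top\mathbf 1$ is a bridge at $a$, so $S_a^\top h=\mu_a$ and $\beta(a)=h^\top p_W$. Also $p_W=S_a\chi$ with $\chi=S_a^+p_W$. Differentiating gives
$$\dot\beta(a)=h^\top\dot p_W+\chi^\top(\dot\mu_a-\dot S_a^\top h)=:\Lambda(x).$$
By equation 8, $\Lambda$ is a linear form whose coefficients are polynomials in the free matrices. It suffices to show that $(J,\Lambda)$ is surjective for one choice of free matrices. It is then surjective for almost all of them, and some compatible curve has $\dot\beta(a)\ne0$.

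Start from a generic choice. Then $J$ is surjective, $M^\top h$ is not constant, and in each block the matrices $QN_{\ell,j}$, $j\ge2$, span a space of dimension $\min(r-1,s)$.

Fix an arm $b\ne a$. Some $(x,T)\in\ker J$ has $x_{\ell,j}\neq0$ for a block $\ell$ of arm $b$ and some $j$. If $r-1>s$, this is achieved with $T=0$. If $r-1\le s$, every nonzero element of the kernel has $T\ne0$, and hence has $x\neq0$ in every arm.

Let $v$ be a difference of two columns of $M$ with $h^\top v\ne0$. Then $Qv=0$ and $\mathbf 1^\top v=0$. For $\xi\in\mathbb R^k$, add $v\xi^\top$ to $M_{b,j}$ and subtract it from $M_{b,1}$. This leaves $J$, $h$, $\chi$, $\bar x$ and arm $a$ unchanged. It changes $\Lambda(x)$ by
$$(h^\top v)\ \xi^\top\sum_zP_L(b,z)\,x_{\ell(b,z),j}\,\pi_{b,z}.$$
The sum is nonzero. In Model I the vectors $\pi_{b,z}$ are independent, and in Model II they are positive and share one nonzero coefficient $x_{b,j}$. A suitable $\xi$ therefore gives $\Lambda(x)\ne0$, so $(J,\Lambda)$ is surjective. □

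### B.5 Proof of Theorem 2(c)

Let $D=0$. Then $s=tc$ and $r-1=s-c$ for an integer $c\ge1$. We construct $\theta,\theta'\in\Theta$ with the same imputation law and different causal means, such that $J$ is invertible at $\theta$. We then show that the ambiguity persists near $\theta'$.

**Step 1: subspaces.** For independent $R,R'\in\mathbb R^s$, there are $(r-1)$-dimensional subspaces $E_1\ni R$ and $E_2,\dots,E_t\ni R'$ with zero intersection. To see this, split a basis into $t$ groups of size $c$, with $R'$ in the first group and $R$ in the second. Let $E_a$ be spanned by all groups except the $a$th.

Fix admissible matrices $\Pi_a$. Choose $K\in\mathbb R^{(d-k)\times k}$ and invertible matrices $G_a$ as follows.

* In Model II, let $K$ have a single nonzero entry, in its first column. Let $G_1$ swap the first two classes, and let $G_a=I_k$ for $a\ge2$. Put $R=KG_1$, $R'=K$ and $E_\ell=E_a$.
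* In Model I, $s=d-k\ge2$. Let the first two columns of $K$ be independent vectors $R,R'$. Choose invertible positive stochastic matrices $\Pi'_a$ whose columns are close to the first unit vector for $a=1$ and to the second for $a\ge2$. Put $G_a=\Pi_a'\Pi_a^{-1}$. Let $E_\ell$ be an $(r-1)$-dimensional subspace close to $E_a$ that contains $K\pi'_{a,z}$.

In both models $G_a$ has unit column sums, $\Pi'_a=G_a\Pi_a$ is admissible, and $E_\ell$ contains the nonzero matrix $KG_a\Gamma_\ell$. Moreover,
$$T\Gamma_\ell\in E_\ell\ \text{ for all }\ell\quad\Longrightarrow\quad T=0.\tag{9}$$
This implication holds when $E_\ell=E_a$, and it is an open condition on the subspaces.

**Step 2: the two laws.** Take independent vectors $v_1,\dots,v_{k-1}\in\mathbb R^d$ orthogonal to $\mathbf 1$, and set
$$M=d^{-1}\mathbf 1\mathbf 1^\top+\rho\,(0,v_1,\dots,v_{k-1}),\qquad M'=M+\rho\,Q^\top K.$$
Here $\mathcal V$ and $Q$ do not depend on $\rho>0$. Both matrices have rank $k$ and unit column sums. For small $\rho$, the matrices $M$, $M'$, $M'G_a$ and $MG_a^{-1}$ are positive.

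For small $\eta>0$, define
$$M_{a,r}=\eta(M'G_a-\eta M),\qquad M_{a,j}=\frac{M-M_{a,r}}{r-1}+O_{a,j}\quad(j<r),$$
where $\sum_{j<r}O_{a,j}=0$. We have $QN_{\ell,r}=\eta\rho\,KG_a\Gamma_\ell$. Arbitrarily small matrices $O_{a,j}$ can therefore be chosen so that $QN_{\ell,2},\dots,QN_{\ell,r}$ form a basis of $E_\ell$. This defines $\theta\in\Theta$. By equations 7 and 9, $J$ is injective at $\theta$, and hence invertible.

Let $\lambda_j=\eta$ for $j<r$ and $\lambda_r=\eta+1/\eta$. Then $\sum_j\lambda_jM_{a,j}=M'G_a$. The matrices $M'_{a,j}=\lambda_jM_{a,j}G_a^{-1}$ sum to $M'$, and they are positive when $\eta$ and the $O_{a,j}$ are small. With $\Pi'_a$ they define $\theta'\in\Theta$, and
$$M'_{a,j}\pi'_{a,z}=\lambda_jM_{a,j}\pi_{a,z}.$$
So $\theta$ and $\theta'$ have the same imputation law. However, $\Pr\{Y(a)=y_r\}$ equals $\eta(1-\eta)$ under $\theta$ and $(1+\eta^2)(1-\eta)$ under $\theta'$. For small $\eta$ the causal means differ.

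**Step 3: persistence.** Let $\theta''$ be close to $\theta'$, and divide its cell vectors by $\lambda_j$. The results have the form $\tilde N_{\ell,j}\tilde\sigma_{a,z}$ with $(\tilde N,\tilde\sigma)$ close to $(N,\sigma)$. This is immediate in Model I. In Model II, take $\tilde N_{a,j}=M''_{a,j}G_a/\lambda_j$ and $\tilde\sigma_{a,z}=G_a^{-1}\pi''_{a,z}$.

Since $J$ is invertible, the implicit function theorem gives a small solution of $\Phi(x,T;\tilde N)=0$. Lemma B.3, applied to $(1+x_{\ell,j})\tilde N_{\ell,j}$, gives a parameter close to $\theta$ with the same imputation law as $\theta''$. By equation 1 it is compatible with the same $(P_c,P_L)$. By continuity its causal mean differs from that of $\theta''$. □

### B.6 Proof of Theorem 3

At the truth, $C_{\ell,j}=N_{\ell,j}H_\ell/\kappa^0_{\ell,j}$ with $H_\ell$ invertible. In Model I, $H_\ell=1$ and $\kappa^0_{\ell,j}=\Pr(y_j\mid a,z)$. In Model II, substitution in equation 4 gives
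$$\kappa^0_{a,j}=\Pr(y_j\mid a,k+1),\qquad H_a=\bar\Pi_a\operatorname{diag}(\bar\Pi_a^{-1}\pi_{a,k+1}),$$
where $\bar\Pi_a$ consists of the first $k$ columns of $\Pi_a$. By Lemma B.1, $\kappa^0$ is the only zero of the population version of criterion 5. The criterion is continuous near the true $m$, and $\kappa$ ranges over a compact set. Hence $\widehat\kappa\to\kappa^0$ in probability.

Near $C(\kappa^0)$, which has rank $k$, the criterion is the squared distance to the smooth manifold of rank-$k$ matrices. Its second derivative in a direction $\dot\kappa$ is twice the squared distance to the tangent space, namely
$$2\min_T\sum_\ell\|J(x,T)_\ell H_\ell\|_F^2,\qquad x_{\ell,j}=\frac{\dot\kappa_{\ell,j}}{\kappa^0_{\ell,j}}-\frac{\dot\kappa_{\ell,1}}{\kappa^0_{\ell,1}}.$$
By Lemma B.2 this vanishes only if $x=0$. Since $\sum_j\dot\kappa_{\ell,j}=0$, that forces $\dot\kappa=0$. The Hessian is thus positive definite, and by the implicit function theorem $\widehat\kappa$ is a smooth function of $\widehat m$ near $m$.

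The remaining steps of the estimator are also smooth there, and they return the true values at $m$. In Model II this uses the identity
$$\kappa^0_{a,j}\mathbf 1^\top C_{a,j}C_{a,1}^+m_{a,z,1}=\Pr(y_j\mid a,z)\,\frac{\kappa^0_{a,1}}{\Pr(y_1\mid a,z)}.$$
In both models $\mu_a^\top S_a^+p_W=h^\top p_W=\beta(a)$. The multinomial central limit theorem and the delta method complete the proof. □

## C PROOFS FOR SECTION 5

### C.1 Proof of Proposition 3

Let $R_b$ be the orthogonal projection onto the complement of the span of $\gamma(b)$ and the columns of $B$. Then $R_bW=R_b\varepsilon_W$. Given $(U,L)$, the vector $R_A\varepsilon_W$ is independent of $Y$. So for each vector $\vartheta$, the real and imaginary parts of
$$f_\vartheta(w,b)=\exp(\mathrm i\,\vartheta^\top R_bw)-\exp(-\|R_b\vartheta\|^2/2)$$
are silent.

Let $\omega$ be a bounded solution of equation 2, and put $\xi=\omega/\omega_0-1$, which is bounded. By equation 6 and Fubini's theorem, almost every $l=(a,z)$ satisfies
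$$\mathbb E\{\xi\exp(\mathrm i\,\vartheta^\top R_bW)\mid L=l\}=0\tag{10}$$
for almost every $b$ and all rational $\vartheta$. Continuity extends this to all $\vartheta$.

Fix such an $l$ with $\bar\gamma(a)\ne0$. The values $b$ for which $\bar\gamma(b)$ and $\bar\gamma(a)$ are linearly independent form a nonempty open set, so one of them satisfies equation 10. For this $b$, the vector $v=R_b\gamma(a)$ is nonzero. Uniqueness of Fourier transforms gives $\mathbb E(\xi\mid v^\top W,L=l)=0$.

Given $L=l$, the pair $(Y,v^\top W)$ is nondegenerate bivariate normal with covariance $\|v\|^2>0$. Completeness of the normal location family gives $\xi(l,\cdot)=0$ almost everywhere. Hence $\omega=\omega_0$. □

### C.2 Proof of Proposition 4

Let $\phi_u$ be the density of $W$ given $U=u$, and put $\psi_{a,u}(w)=\phi_u(w)\operatorname{expit}(\alpha_{a,u}+\gamma_aw)$. The functions $\phi_u$ are entire, have no zeros and are linearly independent. Each $\psi_{a,u}$ has poles, all with real part $-\alpha_{a,u}/\gamma_a$, and these real parts are distinct. So all the $\phi_u$ and $\psi_{a,u}$ are linearly independent in $L^1(\mathbb R)$.

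By duality there are bounded functions $f(\cdot,b)$, $b\in\{0,1\}$, such that for every $u$
$$\int f(\cdot,b)\phi_u=0,\qquad\int f(\cdot,b)\psi_{b,u}=0,\qquad\int f(\cdot,b)\psi_{1-b,u}=1.$$
The first two identities show that $f$ is silent. On $\{A=1-b\}$, the first and third give
$$m_1(L)=\frac1{\Pr(Y=1\mid L)},\qquad m_0(L)=-\frac1{\Pr(Y=0\mid L)}.$$
These are unequal. Equation 2 therefore contains a nonsingular linear system for the two numbers $\omega(L,y)P_c(Y=y\mid L)$, and its solution is equation 3. □
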